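# Approaching dynamic routing in polylogarithmically many rounds of link-load measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study partitions of a traffic demand polytope in which the directions of the hyperplanes are chosen in rounds, each round depending on the earlier measurements. For any network with $n$ nodes, and any unknown traffic matrix that stays constant during the measurements, we give a deterministic algorithm that finds a routing whose congestion is within a factor $1+\varepsilon$ of the optimum. It takes $O(\varepsilon^{-8}\log^5(n/\varepsilon))$ rounds, each of which installs a routing and reads approximate link loads. The best earlier bounds known to us for this kind of feedback grow linearly with the length of the paths. We also prove that many rounds are necessary. On some directed networks with $O(Rn)$ arcs, every deterministic $R$-round strategy with ratio $\alpha$ needs $n^2/((10\alpha)^{O(R^2)}\log^2 n)$ directions, even if they are arbitrary and measured exactly.

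## I. INTRODUCTION

A network operator rarely knows the current traffic matrix. The matrix has an entry for each pair of nodes, whereas the quantities that are easy to observe are aggregates, such as the traffic leaving a node or the load of a link. We ask how well the network can be routed on the basis of such aggregates.

One approach uses no measurements. A single robust stable routing is computed for a whole polytope of matrices [2]. Compared with dynamic routing, which may depend on the entire matrix, it loses a factor $O(\log n)$ in undirected networks [3]. In directed networks the worst-case loss is $\Theta(n)$ [4], [5].

A second approach divides the polytope by a hyperplane and keeps one routing for each side [6]. Żotkiewicz and Ben-Ameur [1], [7] optimized the position of the hyperplane when both sides share one reservation vector. They assumed that its direction is given, since only some directions are easy to measure, and left the choice of a set of directions open.

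A third approach estimates the matrix from link loads, for instance by an entropy criterion [8], and routes the estimate [9]. Routing changes have been used to obtain further equations [10]. The quality of the resulting routings has mainly been assessed by experiments.

Finally, a routing can be improved step by step, using prices derived from the link loads. For methods of the Garg–Könemann type, the bound on the number of steps is at least linear in the number of arcs [11]. Awerbuch, Khandekar and Rao [12], and Awerbuch and Khandekar [13], let all relations move simultaneously. They need a number of rounds essentially linear in the largest number of arcs of a path, which can be $n-1$. Polylogarithmic bounds are known for explicitly given positive linear programs [14], [15]. These bounds depend on the logarithm of the number of variables, and a network can have exponentially many paths.

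We prove two results.

1. Link loads are always a sufficient set of directions. If the traffic stays constant during the measurements, then $O(\varepsilon^{-8}\log^5(n/\varepsilon))$ rounds give a routing within a factor $1+\varepsilon$ of the optimum. The bound depends neither on path lengths nor on capacities (Theorem 4.5).
2. With few rounds, no small set of directions is sufficient. Fix $\gamma\in(0,1)$ and allow a deterministic strategy $n^{2-\gamma}$ arbitrary directions. On some sparse directed networks, a fixed number $R$ of rounds loses a factor $n^{\Omega(\gamma/R^2)}$, and a constant factor requires $\Omega(\sqrt{\log n})$ rounds (Theorem 5.4). Directions fixed in advance are the case $R=1$.

Our algorithm borrows the exponential potential and the multiplicative increments from [14], [15]. Its entropy argument is of the kind used in boosting [16] and in private query release [17]. The new step is to take candidate routes from a routing of an *estimated* matrix, and to show that a short trial of these routes either improves the routing or substantially narrows the estimate. The lower bound uses a reweighting lemma from [18]. Its exponent $1/R^2$ resembles the one obtained for local distributed algorithms in [20].

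Section II fixes the notation and Section III defines partitioning in rounds. The algorithm is given in Section IV and the lower bound in Section V. Section VI concludes.

## II. NOTATION AND PROBLEM FORMULATIONS

Let $G=(V,A)$ be a simple directed graph with $n$ nodes, $m\ge1$ arcs and capacities $c_a>0$. We use the following notation.

- $\mathcal K$: the set of *relations*, i.e., ordered pairs of distinct nodes joined by a path. We put $N=|\mathcal K|$.
- $t\in\mathbb R_+^{\mathcal K}$: a traffic matrix.
- $x=(x^k)_{k\in\mathcal K}$: a routing. Each $x^k\in[0,1]^A$ is a convex combination of incidence vectors of acyclic paths of the relation $k$.
- $\ell_a(x,t)=\frac1{c_a}\sum_k t_kx^k_a$: the load of the arc $a$.
- $\operatorname{cong}(x,t)=\max_a\ell_a(x,t)$: the congestion.
- $\operatorname{opt}(t)=\min_x\operatorname{cong}(x,t)$.
- $\langle y,x^k\rangle=\sum_a y_ax^k_a/c_a$: the cost of $x^k$ under prices $y$.

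A routing $x$ *carries* $t$ within a reservation vector $f$ if $\sum_kt_kx^k_a\le f_a$ for all $a$. Given unit costs $w_a\ge0$, the reservation costs $\sum_aw_af_a$.

Let $D$ be a traffic demand polytope. In Robust-Routing-Problem, one routing has to carry all $t\in D$ within $f$. In Dynamic-Routing-Problem, each $t\in D$ may have its own routing.

## III. PARTITIONING PROBLEMS

### A. The directions are arbitrary

An *$R$-round strategy with $r$ directions* is a deterministic procedure that knows the network but not $t$. In each of $R$ rounds it selects vectors $g\in\mathbb R^{\mathcal K}$, depending on the previous answers, and learns the values $g\cdot t$. It selects at most $r$ vectors in total, and finally outputs a routing $x$. It has *ratio* $\alpha$ if $\operatorname{cong}(x,t)\le\alpha\operatorname{opt}(t)$ for every $t$.

The matrices that give the same answers form one part of a partition of $D$, and each part has one stable routing. The value $g\cdot t$ locates $t$ with respect to every hyperplane of direction $g$, so any number of thresholds is allowed. The model of [1] has $R=r=1$ and one threshold.

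### B. The directions are link loads

A *link-load strategy* is more restricted. In each round it installs a routing $x$ and receives a *$\sigma$-reading*, that is, an arbitrary vector $\tilde\ell$ such that

$$|\tilde\ell_a-\ell_a(x,t)|\le\sigma\operatorname{cong}(x,t)\qquad\forall a\in A.$$

It thus uses $m$ directions per round and never measures a relation separately.

## IV. ESTIMATE-AND-TRY ALGORITHM

Fix $\varepsilon\in(0,1]$ and put

$$\delta=\frac{\varepsilon}{20},\quad p=\frac{\ln(2m)}{\delta},\quad \eta=\frac{\delta}{10p},\quad \sigma=\frac\eta2,\quad B=\frac{(Nm)^2}{\delta},\quad T=\left\lceil\frac{2\ln B}{\eta\delta}\right\rceil .$$

We first exclude very thin arcs. Let $P_k$ be a path of the relation $k$ whose smallest capacity $\beta_k$ is as large as possible. A routing is *admissible* if each $k$ uses only arcs with $c_a\ge\delta\beta_k/(Nm)$. Let $\operatorname{opt}'(t)$ be the least congestion of an admissible routing.

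**Lemma 4.1:** Every admissible routing has congestion at most $B\operatorname{opt}(t)$. Moreover, $\operatorname{opt}'(t)\le(1+\delta)\operatorname{opt}(t)$.

*Proof:* Each path of $k$ contains an arc of capacity at most $\beta_k$, so $t_k\le m\beta_k\operatorname{opt}(t)$. In an admissible routing, $k$ therefore contributes at most $Nm^2\operatorname{opt}(t)/\delta$ to any load. This gives the first claim.

In an optimal routing, $k$ sends at most $\delta\beta_k\operatorname{opt}(t)/N$ on paths containing an excluded arc. Moving this traffic to $P_k$ raises each load by at most $\delta\operatorname{opt}(t)/N$. Doing so for all $k$ gives the second claim. ∎

For $\ell\in\mathbb R^A$ define a potential and prices by

$$F(\ell)=\frac1p\ln\sum_ae^{p\ell_a},\qquad y_a(\ell)=e^{p(\ell_a-F(\ell))}.$$

The vector $y(\ell)$ is the gradient of $F$ and is a probability vector. Hence $F$ is 1-Lipschitz in the maximum norm. If $H$ denotes entropy, then $F(\ell)=y(\ell)\cdot\ell+H(y(\ell))/p$. It follows that

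$$\max_a\ell_a\le F(\ell)\le y(\ell)\cdot\ell+\delta\le\max_a\ell_a+\delta.\tag{1}$$

### A. One phase

A *phase* starts from a routing $x^0$ and a scale $C>0$. It first computes the unit cost $v_k>0$ of each relation under the current prices. The relations then move small shares of their traffic away from $x^0$. We denote by $z_k$ the total share moved by $k$, and call $k$ *saturated* if $z_k\ge\eta$. The set of saturated relations is denoted by $U$.

The phase maintains the set of estimates

$$\mathcal T(U)=\Big\{\hat t\ge0:\ \sum_kv_k\hat t_k=1,\quad \sum_{k\in U}v_k\hat t_k\le\delta,\quad \operatorname{opt}'(\hat t)\le1-6\delta\Big\}.$$

Informally, these are the normalized matrices for which improvement is possible but the saturated relations account for little of the cost. The set is a projection of a multicommodity flow polytope, so it is convex and compact. It shrinks as $U$ grows. The *entropy* of $\hat t\in\mathcal T(U)$ is the entropy of the probability vector $(v_k\hat t_k)_k$.

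**Algorithm 1** Phase$(x^0,C)$

```
x = x⁰;  install x;  y⁰ = y(reading / C)
v_k = <y⁰, x⁰^k>  and  z_k = 0,  for all k
while 𝒯(U) is not empty do                       (one epoch)
    t̂ = a matrix of 𝒯(U) with entropy within δ/80 of the maximum
    x̂ = an admissible routing with cong(x̂, t̂) ≤ 1 − 6δ
    s_k = η / B,  for all k
    repeat T times                               (one round)
        install x;  ỹ = y(reading / C)
        for all k with z_k < η and <ỹ, x̂^k> ≤ (1 − 3δ) v_k do
            x^k = x^k + s_k (x̂^k − x⁰^k)
            z_k = z_k + s_k
            s_k = (1 + η) s_k
        end for
    end repeat
end while
return x
```

In the analysis of a phase we replace $t$ by $t/C$, so that $C=1$. We write $F(x)$ for $F(\ell(x,t))$ and assume that

$$\operatorname{opt}(t)\le1,\qquad F(x^0)\le2.\tag{2}$$

**Lemma 4.2:** Throughout the phase, $x$ is a routing, $F(x)$ does not increase, and

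$$F(x)\le F(x^0)-\delta\sum_kt_kv_kz_k.$$

*Proof:* Let $z'_k\le z_k$ be the share moved by $k$ in the current epoch. The updates preserve the identity $s_k=\eta(z'_k+1/B)$. A relation moves only when $z_k<\eta$, and then $s_k\le\eta$. Thus $z_k\le2\eta$ at all times. It follows that $x^k$ is a convex combination of $x^{0,k}$ and the candidate routes, and that $x^k\ge(1-2\eta)x^{0,k}$.

Consider one round, and assume inductively that $F(x)\le F(x^0)$ at its start. By (1) and (2), the loads of $x$ and $x^0$ are at most 2. The current reading $\tilde\ell$ and the first reading $\tilde\ell^0$ therefore have errors at most $\eta$.

Since $z'_k\hat x^k\le x^k$, the round adds to the load of $a$ at most

$$\eta\,\ell_a(x,t)+\frac\eta B\,\ell_a(\hat x,t)\le3\eta,$$

where we used Lemma 4.1. It removes at most $\eta\,\ell_a(x^0,t)\le2\eta$.

Let $\ell$ be any point of the segment joining the load vectors before and after the round. Then $\|\ell-\tilde\ell\|_\infty\le4\eta$, and so

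$$y(\ell)\le e^{8p\eta}\tilde y\le(1+\delta)\tilde y.$$

We also have $\ell_a\ge(1-2\eta)\ell_a(x^0,t)\ge\tilde\ell^0_a-5\eta$ and $F(\ell)\le F(x^0)+3\eta\le F(\tilde\ell^0)+4\eta$. Hence

$$y(\ell)\ge e^{-9p\eta}y^0\ge(1-\delta)y^0.$$

For each relation that moves, these two inequalities give

$$\langle y(\ell),\hat x^k\rangle-\langle y(\ell),x^{0,k}\rangle\le\big((1+\delta)(1-3\delta)-(1-\delta)\big)v_k\le-\delta v_k.$$

Integrating the gradient along the segment, we see that $F$ decreases by at least $\delta\sum t_kv_ks_k$, the sum being over the relations that move. ∎

The next lemma shows that each epoch refutes its own estimate by a margin, whatever the true traffic is.

**Lemma 4.3:** At the end of an epoch with estimate $\hat t$, we have $\sum_{k\in U}v_k\hat t_k\ge2\delta$. Consequently, a phase has at most $1+40\ln N/\delta$ epochs.

*Proof:* After $j$ moves within an epoch, $z'_k=((1+\eta)^j-1)/B$. This is at least $\eta$ when $j\ge2\ln B/\eta$. A relation that is unsaturated at the end has therefore moved in at most $\delta T$ rounds. In every other round its candidate route cost more than $(1-3\delta)v_k$.

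Let $\bar y$ be the average of the $T$ price vectors of the epoch. Then $\langle\bar y,\hat x^k\rangle\ge(1-4\delta)v_k$ for all $k\notin U$. Since $\bar y$ is a probability vector,

$$(1-4\delta)\sum_{k\notin U}v_k\hat t_k\le\sum_k\hat t_k\langle\bar y,\hat x^k\rangle=\bar y\cdot\ell(\hat x,\hat t)\le1-6\delta.$$

As $(1-6\delta)/(1-4\delta)\le1-2\delta$, the first claim follows.

Now take two consecutive epochs. Let $\tau,\tau'$ be the probability vectors of their estimates, and let $H_*,H'_*$ be the maximum entropies of their sets of estimates. Let $U$ be the saturated set between the two epochs. Then $\tau(U)\ge2\delta$ and $b:=\tau'(U)\le\delta$.

The sets of estimates are nested and convex, so $\omega=(\tau+\tau')/2$ satisfies $H(\omega)\le H_*$. Moreover,

$$2H(\omega)-H(\tau)-H(\tau')=\mathrm{KL}(\tau\|\omega)+\mathrm{KL}(\tau'\|\omega).$$

We use the standard inequality $\mathrm{KL}(\tau'\|\omega)\ge\sum_k(\sqrt{\tau'_k}-\sqrt{\omega_k})^2$, keep only the terms in $U$, and apply the triangle inequality. This gives

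$$\mathrm{KL}(\tau'\|\omega)\ge\big(\sqrt{\delta+b/2}-\sqrt b\big)^2\ge\big(\sqrt{3/2}-1\big)^2\delta\ge\frac\delta{20}.$$

Therefore $2H_*\ge H_*+H'_*-\delta/40+\delta/20$, that is, $H'_*\le H_*-\delta/40$. All entropies lie in $[0,\ln N]$, which proves the second claim. ∎

**Corollary 4.4:** Put $\rho=\operatorname{opt}'(t)/(1-6\delta)$. If $F(x^0)>\max\{1/2,\rho+2\delta\}$, then the phase decreases $F$ by at least $0.4\,\delta^2\eta$.

*Proof:* By (1),

$$v\cdot t=y^0\cdot\ell(x^0,t)\ge y^0\cdot\tilde\ell^0-\eta\ge F(x^0)-\delta-2\eta\ge F(x^0)-2\delta>\max\{0.4,\rho\}.$$

The matrix $t/(v\cdot t)$ thus satisfies the first and the third condition in the definition of $\mathcal T(U)$. At the end of the phase this set is empty, so the matrix violates the second condition:

$$\sum_{k\in U}v_kt_k>\delta\,(v\cdot t)>0.4\,\delta.$$

Since $z_k\ge\eta$ on $U$, Lemma 4.2 gives the claim. ∎

### B. The complete algorithm

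We return to the original units. The algorithm starts with the routing along the paths $P_k$ and performs $\lceil\log_{3/2}B\rceil+1$ *stages*. A stage takes a reading $\tilde\ell$ of the current routing and sets $C=\max_a\tilde\ell_a/(1-\sigma)$. It then runs $\lceil3/(\delta^2\eta)\rceil$ consecutive phases with this $C$. If $C=0$, there is no traffic and the algorithm stops.

**Theorem 4.5:** For every network, every $\varepsilon\in(0,1]$ and every fixed traffic matrix $t$, the algorithm outputs a routing of congestion at most $(1+\varepsilon)\operatorname{opt}(t)$. It takes $O(\varepsilon^{-8}\log^5(n/\varepsilon))$ rounds and accesses $t$ only through $\sigma$-readings, where $\sigma=\varepsilon^2/(8000\ln(2m))$.

*Proof:* If a stage starts from $x$, then $\operatorname{cong}(x,t)\le C\le(1+\delta)\operatorname{cong}(x,t)$. After division by $C$, the potential starts at no more than $1+\delta$ and never increases. So (2) holds in every phase.

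The hypothesis of Corollary 4.4 cannot hold in all phases of the stage, because the nonnegative potential would then decrease by at least $1.2$. By (1), the stage therefore ends with congestion at most

$$\max\{C/2,\ \rho+2\delta C\},$$

where $\rho=\operatorname{opt}'(t)/(1-6\delta)$ is now taken in the original units.

If $C\ge2\rho$, the next scale is at most $(1+\delta)(1/2+2\delta)C\le2C/3$. If $C\le2\rho$, the stage ends with congestion at most $(1+4\delta)\rho$, and the next scale is again at most $2\rho$. By Lemma 4.1 the first scale is at most $2B\rho$. Hence the last stage has $C\le2\rho$, and the final congestion is at most

$$\frac{(1+4\delta)(1+\delta)}{1-6\delta}\operatorname{opt}(t)\le(1+\varepsilon)\operatorname{opt}(t).$$

Multiplying the numbers of stages, phases, epochs and rounds per epoch gives

$$O\Big(\log B\cdot\frac1{\delta^2\eta}\cdot\frac{\log(2N)}\delta\cdot\frac{\log B}{\delta\eta}\Big)=O\big(\varepsilon^{-8}\log^5(n/\varepsilon)\big).\qquad∎$$

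The only substantial computation is one approximate entropy maximization over a multicommodity flow polytope per epoch. All decisions depend only on the network and the readings. If the readings are published, as in the model of [12], [13], each relation can make its own decisions without further communication.

Because approximate readings suffice, we obtain a finite partition with identical reservation vectors.

**Corollary 4.6:** Let $f$ be feasible for Dynamic-Routing-Problem on $D$. Then $D$ can be cut into finitely many parts by hyperplanes, in $O(\varepsilon^{-8}\log^5(n/\varepsilon))$ rounds of link-load directions, so that each part is carried by one stable routing within $(1+\varepsilon)f$.

*Proof:* Delete the arcs with $f_a=0$ and put $c=f$. Relations that become disconnected have no traffic in $D$, and $\operatorname{opt}(t)\le1$ on $D$.

Run the algorithm with each load rounded up to a multiple of $1/\lceil1/\sigma\rceil$. Stop early if all rounded loads are at most 1. Otherwise the congestion exceeds 1, so the rounded vector is a $\sigma$-reading and Theorem 4.5 applies. Since $D$ is bounded, each round involves finitely many thresholds. ∎

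The corollary takes $f$ as given. Finding the cheapest such $f$ is hard even approximately [21].

## V. LIMITED NUMBER OF ROUNDS

We now allow arbitrary directions and exact answers. We will build a matrix from nested layers of traffic, in such a way that each round reveals only one more layer.

### A. Hiding traffic from given directions

The first lemma is a form of the row reweighting theorem of Cohen et al. [18]. We include a proof of the form we need. Multiplication by an indicator $\mathbf 1_S$ is entrywise.

**Lemma 5.1:** Let $W$ be a matrix with at most $r$ rows and with columns indexed by a finite set $I$, and let $L\ge1$. There are a set $E\subseteq I$ with $|E|\le rL$ and an $I\times I$ matrix $Q$, whose rows have Euclidean norm at most $L^{-1/2}$, such that

$$W(\mathbf 1_{I\setminus E}\,\zeta-Q\zeta)=0\qquad\forall\zeta\in\mathbb R^I.$$

*Proof:* Let $W_k$ be the columns of $W$. For $\theta>0$ and $u\in(0,1]^I$ put $M=\theta\,\mathrm{Id}+\sum_ku_kW_kW_k^\top$. Choose $u$ minimizing

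$$\ln\det M-\frac1L\sum_k\ln u_k.$$

A minimizer exists, because this function tends to infinity when some $u_k$ tends to 0.

The derivative with respect to $\ln u_k$ is $\pi_k-1/L$, where $\pi_k=u_kW_k^\top M^{-1}W_k$. Hence $\pi_k\le1/L$ for all $k$, with equality on $E=\{k:u_k<1\}$. Since $\sum_k\pi_k=\operatorname{tr}(\mathrm{Id}-\theta M^{-1})\le r$, we have $|E|\le rL$.

Put $Z=\operatorname{diag}(\sqrt{u_k})$ and $J=\operatorname{diag}(\mathbf 1_{I\setminus E})$, so that $ZJ=J$. The matrix $P=ZW^\top M^{-1}WZ$ is symmetric with eigenvalues in $[0,1]$. Its $k$th row has squared norm $(P^2)_{kk}\le P_{kk}=\pi_k$. The rows of $Q=ZPJ$ therefore have norm at most $L^{-1/2}$. Finally,

$$WJ-WQ=\theta M^{-1}WZJ.$$

The right side has operator norm at most $\theta\|M^{-1/2}\|\,\|M^{-1/2}WZ\|\le\sqrt\theta$. Let $\theta\to0$ along a sequence on which $E$ is constant and $Q$ converges. ∎

A *random transversal* $X'$ of a finite set $X$ is obtained by splitting $X$ into groups of equal size, according to a fixed rule, and choosing one element from each group uniformly and independently. Its *centered indicator* is $\xi=\mathbf 1_{X'}-\frac{|X'|}{|X|}\mathbf 1_X$. The next lemma follows by the usual Gaussian comparison (see [19]).

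**Lemma 5.2:** Let $\xi,\xi'$ be the centered indicators of two independent random transversals. If a matrix $\Gamma$ has Frobenius norm at most $b>0$, then $\Pr(|\xi^\top\Gamma\xi'|>2ub)\le4e^{-u}$ for all $u>0$.

*Proof:* Hoeffding's lemma, applied to each group, gives $\mathbb Ee^{g\cdot\xi}\le e^{\|g\|^2/2}$ for every vector $g$, and likewise for $\xi'$. So $\mathbb E\exp(\pm\xi^\top\Gamma\xi'/(2b))$ does not decrease when we replace first $\xi$, and then $\xi'$, by independent standard Gaussian vectors. After these replacements it equals

$$\prod_j\Big(1-\frac{\gamma_j^2}{4b^2}\Big)^{-1/2}\le(3/4)^{-1/2}<2,$$

where $\gamma_j$ are the singular values of $\Gamma$. Markov's inequality completes the proof. ∎

### B. The network and the traffic

Let $R,\alpha\ge1$ be integers and put $\Delta=10\alpha$. Let $n\ge\Delta^{(R+5)^2}$, and define

$$h=R+1,\qquad q=\left\lfloor\frac n{2\Delta^{(h+1)^2}}\right\rfloor,\qquad n_i=q\,\Delta^{(h+1-i)^2}\quad(0\le i\le h+1).$$

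The network has a set $X_0$ of $n_0$ sources, a set $X_1$ of $n_1$ sinks, and hubs $0,\dots,h$. There is an arc from every source to every hub, and from every hub to every sink. Altogether there are at most $n$ nodes and at most $(R+2)n$ arcs. Only source–sink pairs will have traffic.

By *side $i$* we mean the sources if $i$ is even and the sinks if $i$ is odd. The arcs between hub $i$ and side $i$ are *thin*, with capacity $\lambda_i=\Delta^{i-h}$. The other arcs of hub $i$ are *thick*, with capacity $\kappa_i=\Delta^{h+1-i}$. A direct computation gives

$$\mu_i:=\lambda_in_i=\kappa_in_{i+1},\qquad\mu_i\le\Delta^{-2}\mu_{i-1},\qquad\mu_h=n_h.\tag{3}$$

For $i=2,\dots,h+1$, let $X_i$ be a random transversal of $X_{i-2}$ of size $n_i$, drawn with fresh randomness. Let $\xi_i$ be its centered indicator. Note that $X_i$ lies on side $i$.

For $0\le i\le h$, let $S_i$ be the set of source–sink pairs with one end in $X_i$ and the other in $X_{i+1}$. Then $S_0\supseteq S_1\supseteq\dots\supseteq S_h$. The *layer* $\Lambda_i$ is the matrix that has entry

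$$\nu_i=\frac{\mu_i}{n_in_{i+1}}=\frac{\kappa_i}{n_i}$$

on $S_i$ and zero elsewhere. By (3), hub $i$ carries $\Lambda_i$ with congestion 1. Hence

$$\operatorname{opt}(\Lambda_0+\dots+\Lambda_h)\le1.\tag{4}$$

For two vectors on opposite sides, let $\otimes$ denote their product, viewed as a matrix on source–sink pairs. For $2\le i\le h$ put $\zeta_i=\nu_i\,\xi_i\otimes\xi_{i+1}$. This matrix is supported on $S_{i-2}$, and

$$\Lambda_i-\zeta_i=\nu_i\frac{n_{i+1}}{n_{i-1}}\,\mathbf 1_{X_i}\otimes\mathbf 1_{X_{i-1}}+\nu_i\frac{n_i}{n_{i-2}}\,\mathbf 1_{X_{i-2}}\otimes\xi_{i+1}.$$

The two coefficients equal $(\mu_i/\mu_{i-1})\nu_{i-1}$ and $\Delta^{-2}\nu_{i-2}$. As $|\xi_{i+1}|\le\mathbf 1_{X_{i-1}}$, we obtain the entrywise bound

$$|\zeta_i-\Lambda_i|\le\Delta^{-2}(\Lambda_{i-1}+\Lambda_{i-2}).\tag{5}$$

Now fix an $R$-round strategy with

$$r\le\frac{n^2}{\Delta^{2(R+5)^2}\ln^2n}\tag{6}$$

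directions. On answers for which it is undefined, extend it arbitrarily within the same budget. Put $L=64\Delta^{8h}\ln^2n$.

We define matrices $d_0,\dots,d_h$ and nested sets of pairs $\Omega_0\supseteq\dots\supseteq\Omega_h$. Round $i$ of the strategy is answered according to $d_0+\dots+d_i$. We start with $d_0=\Lambda_0$, $d_1=\Lambda_1$ and $\Omega_0=\Omega_1=S_0$.

For $i\ge2$, apply Lemma 5.1 to the directions of rounds $1,\dots,i-1$, restricted to $I_i=\Omega_{i-1}\cap S_{i-2}$. Choose the resulting $E_i$ and $Q_i$ by a fixed rule, extend $Q_i$ by zeros, and put

$$\Omega_i=\Omega_{i-1}\setminus E_i,\qquad d_i=\mathbf 1_{\Omega_i}\zeta_i-Q_i\zeta_i.$$

The matrix $d_i$ is orthogonal to all directions of rounds $1,\dots,i-1$. Therefore the final matrix

$$t=d_0+\dots+d_h$$

agrees with every answer that was given.

Few pairs are discarded. By (6) and $n\le4q\Delta^{(R+2)^2}$,

$$|S_0\setminus\Omega_h|\le RrL\le1024R\,\Delta^{-4R-34}q^2\le|S_h|/8.\tag{7}$$

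**Lemma 5.3:** With probability at least $3/4$,

$$\frac12\sum_{i=0}^h\mathbf 1_{\Omega_i}\Lambda_i\le t\le\frac32\sum_{i=0}^h\Lambda_i.\tag{8}$$

*Proof:* By induction, $d_0,\dots,d_j$ are determined by $X_0,\dots,X_{j+1}$. The directions of rounds $1,\dots,i-1$ depend only on the answers of rounds $1,\dots,i-2$. These directions, the set $I_i$ and the matrix $Q_i$ are thus determined by $X_0,\dots,X_{i-1}$. Conditionally on these sets, $X_i$ and $X_{i+1}$ are independent random transversals.

Apply Lemma 5.2, with $u=4\ln n$, to each row of each $Q_i$, viewing the row as a matrix on source–sink pairs. Outside an event of probability at most $4Rn^2\cdot n^{-4}\le1/4$, every entry of every $Q_i\zeta_i$ has absolute value at most

$$\frac{8\nu_i\ln n}{\sqrt L}=\nu_i\Delta^{-4h}\le\nu_i\frac{n_i}{n_{i-2}}=\Delta^{-2}\nu_{i-2}.$$

Write $\Lambda'_i=\mathbf 1_{\Omega_i}\Lambda_i$. The matrix $Q_i\zeta_i$ is supported on $I_i\subseteq\Omega_{i-2}\cap S_{i-2}$. Together with (5), this gives

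$$|d_i-\Lambda'_i|\le\Delta^{-2}(\Lambda'_{i-1}+2\Lambda'_{i-2})\qquad(2\le i\le h).$$

Summing, we get $|t-\sum_i\Lambda'_i|\le3\Delta^{-2}\sum_i\Lambda'_i$, which implies (8). ∎

### C. The lower bound

**Theorem 5.4:** Let $R,\alpha\ge1$ and $n\ge(10\alpha)^{(R+5)^2}$ be integers. There is a directed network with at most $n$ nodes and $(R+2)n$ arcs on which every deterministic $R$-round strategy with ratio $\alpha$ uses more than

$$\frac{n^2}{(10\alpha)^{2(R+5)^2}\ln^2n}$$

directions.

*Proof:* Take a strategy satisfying (6), and let $x$ be its output in the construction above. This routing is determined by $X_0,\dots,X_h$.

Let $\varphi_i$ be the average, over the pairs of $S_i$, of the share that $x$ sends through hub $h$. The set $X_{h+1}$ contains each node of $X_{h-1}$ with the same probability, so

$$\mathbb E[\varphi_h\mid X_0,\dots,X_h]=\varphi_{h-1}.$$

By Markov's inequality and Lemma 5.3, with probability at least $1/4$ both $\varphi_h\le2\varphi_{h-1}$ and (8) hold. Consider such an outcome. By (4) and (8), $t\ge0$ and $\operatorname{opt}(t)\le3/2$.

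Suppose first that $\varphi_{h-1}\ge1/4$. By (7) and (8), the pairs of $S_{h-1}$ send at least

$$\tfrac12\big(\tfrac14-\tfrac18\big)\mu_{h-1}\ge\Delta^2\mu_h/16$$

through hub $h$. This traffic crosses the thin arcs between hub $h$ and $X_h$, whose total capacity is $\mu_h$.

Otherwise $\varphi_h<1/2$. Then the pairs of $S_h$ send at least

$$\tfrac12\big(\tfrac12-\tfrac18\big)\mu_h=3\mu_h/16$$

through the hubs $0,\dots,h-1$. This traffic crosses the thin arcs between these hubs and $X_h\cup X_{h+1}$. Each hub has at most $n_h$ such arcs, so their total capacity is at most $n_h\sum_{i<h}\lambda_i<\mu_h/(\Delta-1)$.

In both cases

$$\operatorname{cong}(x,t)\ge\frac{3(\Delta-1)}{16}>\frac32\alpha\ge\alpha\operatorname{opt}(t).\qquad∎$$

For fixed $R$ and $\alpha$ the bound is $\Omega(n^2/\log^2n)$, while $n^2$ directions in one round reveal the whole matrix. With $n^{2-\gamma}$ directions, ratio $\alpha$ is impossible whenever $(10\alpha)^{2(R+5)^2}\le n^\gamma/\ln^2n$. This gives both bounds stated in the Introduction.

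The result extends to the linear reservation cost used in [1], even when the polytope is known and the reservation can be chosen freely.

**Corollary 5.5:** On the same network there are a polytope $D$ and costs $w\ge0$ with the following property. If a deterministic $R$-round strategy satisfying (6) carries every $t\in D$ within a common reservation $f$, then $f$ costs at least $\alpha/(4(R+2))$ times the optimum of Dynamic-Routing-Problem.

*Proof:* Take $D=\{t\ge0:\operatorname{opt}(t)\le3/2\}$. Thick arcs have cost 0. A thin arc $a$ of hub $i$ has cost $1/c_a$ divided by the number of nodes on side $i$. The reservation $3c/2$ supports dynamic routing and costs $3(R+2)/2$.

Let $Y_i$ be the average of $f_a/c_a$ over the thin arcs between hub $i$ and $X_h\cup X_{h+1}$. Each $X_j$ contains all nodes of its side with equal probability, so $f$ costs $\sum_i\mathbb EY_i$. The preceding proof shows that, with probability at least $1/4$, some $Y_i$ exceeds $3\alpha/2$. Hence $f$ costs at least $3\alpha/8$. ∎

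## VI. CONCLUSIONS

We have shown that approximate link loads, read in polylogarithmically many rounds under constant traffic, bring a partitioned stable routing within a factor $1+\varepsilon$ of dynamic routing in every network. On some sparse directed networks, a deterministic strategy with a bounded number of rounds needs almost as many directions as the matrix has entries to reach any constant factor. For directed networks with $O(n\log n)$ arcs and a budget of $n^{2-\gamma}$ directions, with $\gamma\in(0,1)$ fixed, the worst-case number of rounds that a deterministic strategy needs for a fixed ratio greater than 1 is therefore $(\log n)^{\Theta(1)}$.

The exponent lies between $1/2$ and $5$, and its exact value remains open. Our constants were chosen to keep the proofs short, and we have not tested the algorithm numerically. It is also open how many rounds are necessary in undirected networks.
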